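# Solving Stochastic Linear Programs with Many Scenarios and a Large First Stage Via a Multirate Fixed-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized algorithm for two-stage stochastic linear programs with $N$ scenarios, $n_0$ first-stage variables and $n_1$ recourse variables per scenario. Let $\bar n=\max(n_0,n_1)$, and let $L$ be the logarithm of the required precision relative to the problem size and to a known bound on the data and an optimal primal-dual pair. For each $\delta>0$ there is a constant $\kappa$ such that a program with fixed recourse and arbitrary technology matrices is solved in an expected $\tilde O((Nn_1^{1.272}\,\bar n^{1+\delta}+\bar n^{\kappa})L)$ exact real arithmetic operations. If the technology matrix is also fixed, the bound is $\tilde O((Nn_1^{2+\delta}+\bar n^{\kappa})L)$. For large $N$, the cost per scenario is thus almost linear in $n_0$ in the first case and independent of $n_0$, up to logarithms, in the second. No bound on bit complexity is claimed.

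## 1. Introduction

A two-stage stochastic linear program whose random data take $N$ values, with probabilities $p_1,\dots,p_N$, has the form

$$
\min\Big\{c_0^Tx_0+\sum_{k=1}^Np_kQ_k(x_0)\ :\ A_0x_0=b_0,\ x_0\ge0\Big\},\tag{1.1}
$$

where $Q_k(x_0)=\inf\{q_k^Ty: W_ky=b_k-T_kx_0,\ y\ge0\}$. The matrices $A_0\in\mathbb R^{m_0\times n_0}$ and $W_k\in\mathbb R^{m_1\times n_1}$ are assumed to have full row rank. The *recourse is fixed* if $W_k=W$ for all $k$. The $T_k$ are the *technology matrices*. With $c_k=p_kq_k$, problem (1.1) becomes

$$
\begin{aligned}
\min\quad&\textstyle\sum_{k=0}^Nc_k^Tx_k\\
\text{s.t.}\quad&A_0x_0=b_0,\\
&T_kx_0+W_kx_k=b_k,\quad k=1,\dots,N,\\
&x_k\ge0,\quad k=0,\dots,N.
\end{aligned}\tag{1.2}
$$

We abbreviate this as $\min\{c^Tx:Ax=b,\ x\ge0\}$, and put $n=n_0+Nn_1$ and $\bar n=\max(n_0,n_1)$.

We assume that (1.2) has an optimal solution $x^*$ and an optimal dual slack $s^*$, and that a known number $R\ge1$ bounds the absolute values of the entries of $A,c,x^*,s^*$. To *solve* (1.2) with tolerance $\varepsilon\in(0,1/2]$ is to find $x\ge0$ with

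$$\|Ax-b\|_\infty\le\varepsilon,\qquad |c^Tx-c^Tx^*|\le\varepsilon .$$

Let $L=\log(nR/\varepsilon)$. For integer data and the usual exponentially small tolerance, Cramer's rule supplies $R$, and $L$ is at most of the order of the input length.

We count exact operations on real numbers, including comparisons and square roots, and we may draw random integers of $O(\log n)$ bits. The symbol $\tilde O$ hides powers of $\log n$. We fix $\omega\in(2,3]$ such that matrices of order $t$ can be multiplied in $O(t^\omega)$ operations. One may take $\omega=2.372$ [2], and a recent preprint [16] allows any $\omega>9/4$.

Birge and Qi [3] combined Karmarkar's algorithm with a block elimination. They solved (1.2) with fixed recourse in $O((n^{0.5}n_1^2+n\bar n+n_0^3)nL)$ arithmetic operations, charging $O(L\ln L\ln\ln L)$ for each. Several other methods apply.

- General linear programs can be solved in about $n^\omega L$ operations, by the work of Cohen, Lee and Song [5] and of Jiang, Kyng and Zöcklein [10].
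- The L-shaped decomposition of Van Slyke and Wets [17], driven by a modern cutting plane method [9], solves every recourse problem $\tilde O(n_0L)$ times.
- The dual of (1.2) has treewidth $O(\bar n)$. The method of Dong, Lee and Ye [6] therefore has order $\tilde O(n\bar n^2L)$, which Gu and Song [8] lowered to $\tilde O(n\bar n^{(\omega+1)/2}L)$. This is the best published bound that we know for large $N$ and general block sizes.
- For blocks of bounded size, Liu, Peng, Tang, Weng and Yang [14] obtain $\tilde O((Nn_0+n_0^{11})L)$, extending work on tall linear programs [4].

Let $\gamma=(\omega-2)/(\omega-1)$. We prove that for every $\delta>0$ there is $\kappa$ such that (1.2) with fixed recourse is solved in an expected

$$\tilde O\big((Nn_1^{1+\gamma}\,\bar n^{1+\delta}+\bar n^\kappa)L\big)\tag{1.3}$$

operations. If the technology matrix is fixed as well, or more generally if only $O(n_1)$ positions of $(T_k,W_k)$ are random, the bound is

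$$\tilde O\big((Nn_1^{2+\delta}+\bar n^\kappa)L\big).\tag{1.4}$$

Costs and right-hand sides may vary freely, and all matrices may be dense. The table gives the cost per scenario and per unit of $L$, without logarithms, when $n_0\ge n_1$, $N\ge \bar n^\kappa$ and $\omega=2.372$.

| method | general $n_0$ | $n_0=n_1$ |
|---|---|---|
| Gu and Song [8] | $n_1n_0^{1.686}$ | $n_1^{2.686}$ |
| one block elimination by square matrix products | $n_1n_0^{1.372}$ | $n_1^{2.372}$ |
| (1.3), fixed recourse | $n_1^{1.272}n_0^{1+\delta}$ | $n_1^{2.272+\delta}$ |
| (1.4), fixed recourse and technology | $n_1^{2+\delta}$ | $n_1^{2+\delta}$ |

As $\omega$ approaches $9/4$, the exponents in the last column approach $2.625$, $2.25$, $2.2+\delta$ and $2+\delta$. In both cases our bounds in that column are below the matrix multiplication bound for a single scenario.

There are three limitations. The constant $\kappa$ grows as $\delta$ decreases, although Section 6 shows a gain already at $N=n_1^3$. For bounded $n_1$, the leading term in [14] is smaller than that of (1.3) by the factor $n_0^\delta$. Finally, we improve the number of arithmetic operations only. We do not analyze word length, and our Krylov computations may need long numbers.

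Section 2 reduces (1.2) to $O(L)$ fixed-point problems. Section 3 solves them by an iteration in which few coordinates ever become large. Section 4 uses this property and the block structure to avoid computing most of the projection matrix. Section 5 proves the complexity theorem, which also covers random recourse. Section 6 treats special cases.

## 2. Long Steps

Jiang, Kyng and Zöcklein [10] take a long step along the central path by solving a fixed-point equation that involves one projection and has a solution of small $\ell_1$ norm. We use that idea, with the same Chen–Harker–Kanzow–Smale parametrization. Our version needs only a coarse $\ell_\infty$ bound on the residual, and it gives the first stage extra weight. The infeasible start and the wide neighborhood are standard devices [18].

Let $\pi_i=n/n_0$ for first-stage coordinates and $\pi_i=1$ otherwise. Put $\nu=\sum_i\pi_i\le2n$ and $e=(R\sqrt{\pi_i})_i$, so that $e^Te=\nu R^2$. For $0<\tau\le1$ let $\mu=\tau R^2$, and let $\mathcal F_\tau$ be the affine set of pairs $(x,s)$ with

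$$Ax=\tau Ae+(1-\tau)b,\qquad s-\tau e-(1-\tau)c\in\operatorname{range}A^T.$$

Let $\mathcal N_\tau$ consist of the positive pairs in $\mathcal F_\tau$ with

$$x_is_i\ge\pi_i\mu/2\ \text{ for all } i,\qquad x^Ts\le2\nu\mu .$$

Then $(e,e)\in\mathcal N_1$.

**Lemma 2.1.** Let $(x,s)\in\mathcal N_\tau$.

(i) If $\tau\le\varepsilon/(16nR^2)$, then $x$ solves (1.2) with tolerance $\varepsilon$.

(ii) If $(x',s')\in\mathcal F_{\tau'}$ is nonnegative and $\tau/2\le\tau'\le\tau$, then $x^Ts'+s^Tx'\le3\nu\mu+2x'^Ts'$.

*Proof.* The positive pair $\bar x=\tau e+(1-\tau)x^*$, $\bar s=\tau e+(1-\tau)s^*$ lies in $\mathcal F_\tau$. Complementarity gives $x^*+s^*\le e$, and hence $\bar x^T\bar s\le\nu\tau R^2$. Every $(x,s)\in\mathcal F_\tau$ satisfies $(x-\bar x)^T(s-\bar s)=0$. Therefore

$$\tau e^T(x+s)+(1-\tau)(s^{*T}x+x^{*T}s)\le x^Ts+\nu\tau R^2.\tag{2.1}$$

(i) We have $\|Ax-b\|_\infty=\tau\|A(e-x^*)\|_\infty\le\nu\mu$. Since $x-\bar x\in\ker A$,

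$$c^Tx-c^Tx^*=\tau c^T(e-x^*)+s^{*T}x-\tau s^{*T}e .$$

The first and last terms have absolute value at most $\nu\mu$. By (2.1), $0\le s^{*T}x\le6\nu\mu$. Finally, $8\nu\mu\le\varepsilon$.

(ii) Let $\eta=\tau-\tau'$, so that $\eta\le\tau/2\le\tau'$. The vectors $x-x'-\eta(e-x^*)$ and $s-s'-\eta(e-s^*)$ are orthogonal, and both $e-x^*$ and $e-s^*$ lie between $0$ and $e$. Expanding gives

$$x^Ts'+s^Tx'\le x^Ts+x'^Ts'+\eta\,e^T(x'+s')+\eta^2\nu R^2 .$$

By (2.1) for $\tau'$, the third term is at most $x'^Ts'+\eta\nu R^2$. Now use $\eta+\eta^2\le\tau$. ■

A *phase* starts from $(x,s)\in\mathcal N_\tau$. Let $J$ be the least positive integer with $2^J-1\ge320nJ$, and put

$$\Lambda=2^J-1,\qquad\sigma=20J,\qquad\Lambda_0=22\sigma\sqrt{nn_0}.$$

Thus $12\le J=O(\log n)$ and $\Lambda=\tilde O(n)$.

Let $D=\operatorname{diag}(\sqrt{x_i/s_i})$ and $\beta=\sigma\sqrt{2/\mu}$. During the phase, every pair $(x',s')$ is represented by $(\beta D^{-1}x',\beta Ds')$. In these units $\mu$ becomes $2\sigma^2$, and the current pair becomes $(v,v)$ with $v_i\ge\sigma\sqrt{\pi_i}$. Lemma 2.1(ii) reads

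$$v^T(x'+s')\le6\nu\sigma^2+2x'^Ts'.\tag{2.2}$$

Let $P$ be the orthogonal projection onto $\ker(AD)$, and let $(\tilde x,\tilde s)$ be any pair of the scaled set $\mathcal F_{\tau/2}$. For each $a\in\mathbb R^n$, exactly one pair of that set has sum $a$, namely

$$x(a)=\tilde x+P(a-\tilde x-\tilde s),\qquad s(a)=a-x(a).$$

Define

$$z(a)=x(a)-s(a)=(2P-I)a+z(0),$$

$$\phi_i(a)=\sqrt{z_i(a)^2+4\sigma^2\pi_i},\qquad G(a)=\tfrac12\big(a+\phi(a)\big).$$

Call $a$ *acceptable* if $\|G(a)-a\|_\infty\le J$.

**Lemma 2.2.**

(i) $G$ has a fixed point $u^\circ>0$ with $\|u^\circ\|_1\le\Lambda$.

(ii) If $a$ is acceptable, then
$$(x^+,s^+)=\tfrac{19}{20}(x(a),s(a))+\tfrac1{20}(v,v)$$
represents a pair of $\mathcal N_{21\tau/40}$. Moreover, $\phi_i(a)\le\Lambda_0$ for every first-stage coordinate $i$.

*Proof.* (i) The scaled set $\mathcal F_{\tau/2}$ contains a positive pair $(\bar x,\bar s)$. The function $\bar s^Tx'-\sigma^2\sum_i\pi_i\ln x'_i$ attains its minimum on the positive part of $\bar x+\ker(AD)$. The optimality conditions give a positive pair $(x',s')\in\mathcal F_{\tau/2}$ with $x'_is'_i=\sigma^2\pi_i$. Then $u^\circ=x'+s'$ satisfies $\phi(u^\circ)=u^\circ$. By (2.2), $\|u^\circ\|_1\le8\nu\sigma\le320nJ$.

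(ii) Put $\hat x=(\phi(a)+z(a))/2$ and $\hat s=(\phi(a)-z(a))/2$. These vectors are positive, and $\hat x_i\hat s_i=\sigma^2\pi_i$. Also
$$\hat x-x(a)=\hat s-s(a)=G(a)-a,$$
and the $i$th entry of this vector has absolute value at most $J\le v_i/20$. Hence

$$\tfrac{19}{20}\hat x\le x^+\le\hat x+\tfrac1{10}v,\qquad \tfrac{19}{20}\hat s\le s^+\le\hat s+\tfrac1{10}v .$$

The new pair lies in $\mathcal F_{21\tau/40}$, whose scaled parameter is $\mu^+=\frac{21}{20}\sigma^2$. The lower bounds give $x_i^+s_i^+\ge0.9\sigma^2\pi_i\ge\pi_i\mu^+/2$. Comparing $x_i^+s_i^+$ with $\min(x_i^+,\hat x_i)\min(s_i^+,\hat s_i)$ and using the upper bounds gives

$$x_i^+s_i^+\le\sigma^2\pi_i+\tfrac1{10}v_i(x_i^++s_i^+).$$

Sum over $i$ and apply (2.2). The result is $x^{+T}s^+\le2\nu\sigma^2\le2\nu\mu^+$, which proves the first assertion.

A second use of (2.2) gives $v^T\phi(a)\le\frac{20}{19}\cdot10\nu\sigma^2\le22n\sigma^2$. The second assertion follows because $v_i\ge\sigma\sqrt{n/n_0}$ in the first stage. ■

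It therefore suffices to perform $O(L)$ phases and to find an acceptable point in each.

## 3. A Multirate Iteration

Let $\bar\phi$ be $\phi$ with each first-stage entry replaced by $\min(\phi_i,\Lambda_0)$, and let $\bar G(a)=(a+\bar\phi(a))/2$. By Lemma 2.2, $\bar G=G$ at acceptable points.

Since $2P-I$ is orthogonal, $\phi$ and $\bar\phi$ are nonexpansive in the Euclidean norm. Thus $G$ and $G-I$ are nonexpansive. As for any map of Douglas–Rachford type,

$$\|G(a)-G(a')\|^2\le\langle a-a',\,G(a)-G(a')\rangle,\tag{3.1}$$

and the same inequality holds for $\bar G$.

For $0\le j,l<J$ and $t\ge0$ define

$$\ell_j(t)=\min\{(t-2^j+1)_+,\,2^j\},\qquad \chi_l=\sum_{j=l}^{J-1}2^{\,l-j-1}\ell_j,\qquad h=\sum_{l=0}^{J-1}\chi_l .$$

Scalar functions act on vectors entry by entry. The function $\ell_j$ has slope one on $[2^j-1,\,2^{j+1}-1]$ and is constant elsewhere. Consequently $\chi_l$ vanishes on $[0,2^l-1]$ and has slope at most $1/2$. Also

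$$h=\sum_j(1-2^{-j-1})\ell_j,\qquad h(t)+\chi_0(t)=\min(t,\Lambda),\qquad0\le\chi_0\le J/2 .\tag{3.2}$$

**Algorithm 3.1**

1. Set $w_0=\dots=w_{J-1}=0\in\mathbb R^n$. Throughout, $a$ denotes $\sum_l\chi_l(w_l)$.
2. Repeat $16J^2\Lambda$ times: let $u=\bar G(a)$, independently draw a *level* $l$ with probability $2^l/\Lambda$, and set $w_l\leftarrow u$.
3. Return $a$.

Steps of high level are frequent, but they need only the entries of $u$ that exceed $2^l-1$. Karmarkar, O'Carroll and Sidford [11] introduced regularization toward earlier iterates on dyadic time scales to control the movement of iterates in matrix games. Our vectors $w_l$ play that role. Their random replacement is in the manner of the Bregman Finito/MISO methods [12].

Let $\mathcal R_l$ be the set of steps of level $l$. Let $M_l$ be the entrywise maximum of all values taken by $w_l$ during the run.

**Theorem 3.1.** With probability at least $7/10$, the output of Algorithm 3.1 is acceptable and, for every $l$,

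$$|\mathcal R_l|=\tilde O(2^l),\qquad \|\min(M_l,2^l)\|^2=\tilde O(2^ln).\tag{3.3}$$

The second bound concerns the whole run. It implies that only $\tilde O(n/2^l)$ distinct coordinates of $w_l$ ever reach $2^l$.

*Proof.* **The limit point.** The slope of $h$ is at most $1-2^{-J}$, so $G\circ h$ is a contraction of $\mathbb R^n_+$. Let $u^*$ be its fixed point, and put $a^*=h(u^*)$.

The function $\theta(t)=t-h(t)$ is increasing and is positive for $t>0$. Inequality (3.1) for $a^*$ and $u^\circ$ gives

$$\langle\theta(u^*),u^*\rangle\le\langle\theta(u^*),u^\circ\rangle\le\theta(\|u^*\|_\infty)\,\Lambda .$$

The left side is at least $\theta(\|u^*\|_\infty)\|u^*\|_\infty$, so $\|u^*\|_\infty\le\Lambda$. By (3.2), $\theta(u^*)=\chi_0(u^*)$. Hence

$$\|G(a^*)-a^*\|_\infty\le J/2,\qquad\langle\chi_0(u^*),u^*\rangle\le J\Lambda/2 .\tag{3.4}$$

In particular, $a^*$ is acceptable and $\bar G(a^*)=u^*$.

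**The potential.** For nonnegative vectors $y,w$ define the Bregman distances

$$\Psi_l(y,w)=\sum_i\int_{w_i}^{y_i}\big(\chi_l(t)-\chi_l(w_i)\big)\,dt .$$

If $f$ is nondecreasing and $\lambda$-Lipschitz, then $\int_w^y(f(t)-f(w))\,dt\ge(f(y)-f(w))^2/(2\lambda)$. Together with the definition of $\chi_l$, this gives

$$\|\chi_l(y)-\chi_l(w)\|^2\le\Psi_l(y,w)\le2^l\Psi_0(y,w),\tag{3.5}$$

$$\|\ell_j(y)-\ell_j(w)\|^2\le2^{\,j-k+2}\,\Psi_k(y,w)\qquad(k\le j).\tag{3.6}$$

Consider one step, with the $w_l$ taken before the replacement. By (3.1) for $\bar G$, and by (3.2),

$$\langle a-a^*,u-u^*\rangle\ge\|u-u^*\|^2\ge\langle h(u)-a^*,u-u^*\rangle+\langle\chi_0(u)-\chi_0(u^*),u-u^*\rangle .$$

The last inner product is at least $\Psi_0(u^*,u)$. Therefore

$$\sum_l\langle\chi_l(w_l)-\chi_l(u),\,u-u^*\rangle\ge\Psi_0(u^*,u).$$

The $l$th summand equals $\Psi_l(u^*,w_l)-\Psi_l(u^*,u)-\Psi_l(u,w_l)$. Put

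$$\alpha_l=1+\frac{2^{-l}}{2J},\qquad\mathcal D=\tfrac12\Psi_0(u^*,u)+\sum_l\Psi_l(u,w_l).$$

By (3.5), $\frac12\Psi_0\ge\sum_l(\alpha_l-1)\Psi_l$. We conclude that

$$\sum_l\alpha_l\Psi_l(u^*,u)+\mathcal D\le\sum_l\Psi_l(u^*,w_l).$$

Let $\Phi=\sum_l\alpha_l2^{-l}\Psi_l(u^*,w_l)$, and let $\Phi^+$ be its value after the step. Conditionally on the past,

$$\Lambda\,(\mathbb E\Phi^+-\Phi)=\sum_l\alpha_l\big(\Psi_l(u^*,u)-\Psi_l(u^*,w_l)\big)\le-\mathcal D-\frac{\Phi}{4J}.\tag{3.7}$$

By (3.4), $\Psi_0(u^*,0)\le J\Lambda/2$. Hence initially $\Phi\le Q:=J^2\Lambda$.

**The output.** By (3.7), the final potential has expectation at most $Q\exp(-4J)$. By (3.5) and the Cauchy–Schwarz inequality, $\|a-a^*\|^2\le\Lambda\Phi$. Markov's inequality gives

$$\Pr[\|a-a^*\|>J/2]\le4\Lambda^2\exp(-4J)<1/10.$$

Outside this event $a$ is acceptable, by (3.4) and the nonexpansiveness of $G-I$.

**The maxima.** Mark the quantities of step $t$ by a superscript. Summing (3.7) gives $\mathbb E\sum_t\mathcal D^t\le\Lambda Q$. The level drawn at step $t$ is independent of $\mathcal D^t$, so

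$$\mathbb E\sum_{t\in\mathcal R_l}\mathcal D^t\le2^lQ.\tag{3.8}$$

For a random vector $Y$ write $[Y]=(\mathbb E\|Y\|^2)^{1/2}$. Since $w_k^t\le M_k$, we have, entry by entry,

$$\ell_j(M_l)\le\ell_j(M_k)+\Big(\sum_{t\in\mathcal R_l}\big(\ell_j(u^t)-\ell_j(w_k^t)\big)^2\Big)^{1/2}.$$

For $k\le j$, (3.6) and (3.8) therefore give

$$[\ell_j(M_l)]\le[\ell_j(M_k)]+(2^{\,j-k+l+2}Q)^{1/2}.\tag{3.9}$$

The same argument with $u^*$ in place of $w_k^t$, using the first term of $\mathcal D$, gives

$$[\ell_j(M_0)]\le\|\ell_j(u^*)\|+(2^{j+3}Q)^{1/2}\le2(2^{j+3}Q)^{1/2}.$$

The last inequality is (3.6) with $y=u^*$, $w=0$ and $k=0$.

Fix $j\le l$. Apply (3.9) to the pairs of levels $(0,1),(1,2),\dots,(j-1,j)$ and then to $(j,l)$. This yields

$$[\ell_j(M_l)]\le(j+3)(2^{l+3}Q)^{1/2}.$$

Since $\min(t,2^l)\le\sum_{j\le l}\ell_j(t)$, it follows that

$$\mathbb E\sum_l2^{-l}\|\min(M_l,2^l)\|^2=O(J^5Q)=\tilde O(n).$$

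Also $\mathbb E\sum_l2^{-l}|\mathcal R_l|=16J^3$. Each of these two sums exceeds ten times its mean with probability at most $1/10$. ■

## 4. Block Computation

Suppose that the technology matrices are given in the form

$$T_k=B_kZ,\qquad Z\in\mathbb R^{r\times n_0},\quad r\le n_0+n_1,\tag{4.1}$$

and put $d=\max(n_1,r)$. The choice $Z=I$ is always available and gives $d=\bar n$. If $T_k=T$ for all $k$, the choice $Z=T$, $B_k=I$ gives $d=n_1$.

Write $D=\operatorname{diag}(D_0,\dots,D_N)$, $\hat A=A_0D_0$, $\hat Z=ZD_0$ and $\hat W_k=W_kD_k$. The next statement is a form of the block elimination of Birge and Qi [3], expressed for the projection.

**Theorem 4.1.** Let

$$S_k=\hat W_k\hat W_k^T,\qquad P_k=I-\hat W_k^TS_k^{-1}\hat W_k,\qquad V_k=-\hat W_k^TS_k^{-1}B_k,$$

and let $V$ be the matrix with row blocks $V_1,\dots,V_N$. Put

$$H=V^TV=\sum_kB_k^TS_k^{-1}B_k,\qquad H_0=I+\hat Z^TH\hat Z,$$

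$$C=H_0^{-1}-H_0^{-1}\hat A^T(\hat AH_0^{-1}\hat A^T)^{-1}\hat AH_0^{-1},\qquad F=\hat ZC\hat Z^T .$$

Then $P=\Pi+U\Gamma U^T$, where

$$\Pi=\operatorname{diag}(C,P_1,\dots,P_N),\qquad U=\begin{pmatrix}C\hat Z^T&0\\0&V\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&I\\I&F\end{pmatrix}.\tag{4.2}$$

*Proof.* The rank assumptions make every inverted matrix positive definite. Let $Y=\binom{I}{V\hat Z}$. The columns of $V_k$ are orthogonal to $\ker\hat W_k$. Hence $\ker(AD)$ is the orthogonal sum of the spaces $\ker\hat W_k$ and the space $Y(\ker\hat A)$.

We have $Y^TY=H_0$ and $\hat AC=0$, and $CH_0$ fixes $\ker\hat A$ pointwise. Thus the symmetric matrix $YCY^T$ maps into $Y(\ker\hat A)$ and fixes it pointwise. It is the orthogonal projection onto that space. Adding the projections $P_k$ gives (4.2). ■

A *probe* is a computation for one scenario $k$ consisting of:

- $O(1)$ solves with $S_k$;
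- $O(1)$ products of a vector with $W_k$, $B_k$, their transposes or $F$;
- $O(d)$ further operations.

A *batch* is a set of probes whose inputs are all known at the same time.

Assume that $C$, $C\hat Z^T$ and $F$ are available. If $y$ is supported on one scenario, one probe gives $\Pi y$, $U^Ty$ and $\Gamma U^Ty$. A product with $P$ takes two batches of $N$ probes and $O(Nd+\bar n^2)$ other operations.

We locate large entries by searching a tree of random projections, a device used for interior point methods in [6]; see also [4]. Take two binary trees of depth $O(\log n)$. The leaves of the first are the first-stage coordinates. The leaves of the second are the remaining coordinates, arranged so that each scenario is a node. We identify a node $I$ with its set of leaves.

Let $\Omega$ be an $n\times p$ matrix of independent random signs, where $p$ is a sufficiently large multiple of $\log n$. Let $\Omega_I$ be $\Omega$ with the rows outside $I$ set to zero. The *record* of $I$ is the $2r\times p$ matrix $\Gamma U^T\Omega_I$. The record of a leaf $i$ also contains the $i$th columns of $\Pi$ and $U^T$. A record inside a scenario takes $O(p)$ probes, and it stays valid for the whole run.

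We store $a$, the nonzero entries of each $\chi_l(w_l)$, and

$$y=(2\Pi-I)a+z(0),\qquad\xi=U^Ta .$$

At each node we store $\Omega_I^Ty$ and $\sum_{i\in I}(a_i^2+4\sigma^2\pi_i)$. Given the record of $I$, the quantities

$$\Omega_I^Tz(a)=\Omega_I^Ty+2(\Gamma U^T\Omega_I)^T\xi,\qquad
\tilde\rho_I=\sum_{i\in I}(a_i^2+4\sigma^2\pi_i)+\frac1p\|\Omega_I^Tz(a)\|^2\tag{4.3}$$

cost $\tilde O(r)$ operations. At a leaf, (4.3) determines $z_i(a)$, and hence $u_i$, exactly.

**Algorithm 4.1** (with a parameter $1\le K\le\sqrt{n_1}$)

1. Draw $\Omega$. Compute $z(0)$, the records of the first tree, and the records of the $N$ scenario nodes. Add these last records to obtain those of their ancestors.
2. Run Algorithm 3.1, performing each step by rule 3 or rule 4.
3. If the level satisfies $2^l\le K$, compute $u$ in full. Replace $\chi_l(w_l)$, and recompute $a$, $y$, $\xi$ and the node sums.
4. If $2^l>K$, search the second tree from its root. Search the first tree also if $2^l-1<\Lambda_0$.
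   - Proceed one depth at a time. Compute the missing records at that depth in one batch, and keep them.
   - A node *passes* if $\tilde\rho_I\ge4^{l-1}$. Examine the children of passing nodes only.
   - Replace $\chi_l(w_l)$ by the vector with entries $\chi_l(u_i)$ at the passing leaves and zeros elsewhere. Update the stored quantities one changed entry at a time.
5. Compute $G(a)$ in full and test whether $a$ is acceptable.

**Theorem 4.2.** Suppose that $C$, $C\hat Z^T$, $F$ and $(\tilde x,\tilde s)$ are given. With probability at least $3/5$, Algorithm 4.1 finds an acceptable point using

(i) $\tilde O(K)$ batches of $N$ probes;

(ii) for each $l$ with $2^l>K$, a further $\tilde O(n/2^l)$ probes, all for computing records, in $\tilde O(\min\{2^l,n/2^l\})$ batches;

(iii) $\tilde O\big(nd+K\bar n^2+\min\{nn_0,\ n^{1/2}n_0^{5/2}\}\big)$ other operations.

*Proof.* Fix a sequence of levels for which the conclusions of Theorem 3.1 hold. It determines the iterates of Algorithm 3.1 independently of $\Omega$.

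For a fixed vector $z$, the number $\|\Omega^Tz\|^2/p$ lies between $\frac12\|z\|^2$ and $2\|z\|^2$ except with probability at most $2\exp(-p/24)$ [1]. There are $\tilde O(n)$ steps and $O(n)$ nodes. Thus, with probability at least $9/10$, all these iterates and all nodes satisfy

$$\tfrac12\rho_I\le\tilde\rho_I\le2\rho_I,\qquad\text{where }\ \rho_I=\sum_{i\in I}\big(a_i^2+\phi_i(a)^2\big).$$

Assume that this is so.

**The search misses nothing.** If the first-stage entries of all $w_l$ are at most $\Lambda_0$, then so are those of $a$, because $h(\Lambda_0)\le\Lambda_0$. The same then holds for $u$. By induction this bound holds throughout, so the first tree is not needed when $2^l-1\ge\Lambda_0$.

In rule 4 we have $l\ge1$. If $u_i>2^l-1$, every node $I$ containing $i$ has $\rho_I\ge2u_i^2\ge4^l/2$, and it passes. By induction over the steps, Algorithm 4.1 reproduces Algorithm 3.1 exactly.

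**Few nodes are examined.** Every coordinate of a tree searched at level $l$ satisfies $\min(\phi_i,2^l)\le2\bar\phi_i$. In the first tree this holds because $2^l\le2\Lambda_0$. At such a step $u\le M_l$, so

$$\min(a_i^2+\phi_i^2,\,4^l)\le16\min(u_i,2^l)^2\le16\min(M_{l,i},2^l)^2 .$$

A passing node has $\rho_I\ge4^l/8$. It therefore satisfies

$$\sum_{i\in I}\min(M_{l,i},2^l)^2\ge4^l/128 .$$

This condition does not depend on the step. Nodes of equal depth are disjoint, so by (3.3) only $\tilde O(n/2^l)$ nodes satisfy it. Including the roots and the children of passing nodes, $\tilde O(n/2^l)$ distinct nodes are examined at level $l$ in the entire run.

This bounds the probes in (ii), and hence the nonempty batches. The batches also number $\tilde O(|\mathcal R_l|)=\tilde O(2^l)$.

**The remaining work.** Rule 3 is used $\tilde O(K)$ times. Together with rules 1 and 5 it accounts for (i) and for $\tilde O(KNd+K\bar n^2)$ other operations. Here $KN\le n$.

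At each higher level there are $\tilde O(2^l)$ steps. Each examines $\tilde O(n/2^l)$ nodes and changes $\tilde O(n/2^l)$ entries of $a$. In total there are $\tilde O(n)$ examinations and changes. An examination costs $\tilde O(r)$.

A changed entry belongs to a leaf examined at this step or an earlier one, so its record is known. The change affects $\xi$, one block of $y$, and the node sums inside and above that block. It costs $\tilde O(n_1+r)$ in a scenario and $\tilde O(n_0+r)$ in the first stage.

Finally, first-stage entries change only at levels with $2^l-1<\Lambda_0$. These levels account for $\tilde O(\sqrt{nn_0})$ steps. The number of first-stage changes is therefore $\tilde O(\min\{n,\ n_0\sqrt{nn_0}\})$, which proves (iii). ■

## 5. Complexity

We use two results from algebraic computation. Let $\omega(1,1,k)$ be the exponent of multiplying a $t\times t$ matrix by a $t\times t^k$ matrix. It is convex in $k$ and is unchanged when the three dimensions are permuted. Lotti and Romani [15] proved that $\omega(1,1,k)-k\to1$ as $k\to\infty$.

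Given $\delta>0$, choose an integer $k$ with $\omega(1,1,k)<k+1+\delta$. By cutting the long dimension into pieces of length $t^k$, any matrix product with dimensions $t,t,m$, in any order, costs

$$O(m\,t^{1+\delta}+t^{\kappa_0}),\qquad \kappa_0=k+1+\delta.\tag{5.1}$$

Thus a dense matrix shared by many scenarios can be applied almost as cheaply as a sparse one.

The second result is the block Krylov factorization of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7]. We need the following consequences.

**Lemma 5.1.** Let $S$ be symmetric positive definite of order $m$, and let $1\le g\le m$ be an integer. There is a randomized preparation, using $O(m)$ products of $S$ with vectors and $\tilde O(m^2+mg^{\omega-1})$ other operations, after which the following hold with probability at least $1-1/(100N)$.

(i) One system with matrix $S$ can be solved with $O(m/g)$ products and $\tilde O(m^2/g+mg)$ other operations.

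(ii) Any $g$ such systems can be solved with $O(m)$ products and $\tilde O(m^2+mg^{\omega-1})$ other operations.

(iii) If $g=1$, vectors $f_1,\dots,f_m$ with $S^{-1}=\sum_if_if_i^T$ can be found with $O(m)$ products and $O(m^2)$ other operations.

*Proof.* Border $S$ by an identity matrix so that $g$ divides $m$. Let $Y$ consist of $m/g$ copies of $I_g$ stacked vertically. Put

$$\Delta=\operatorname{diag}(t_1I_g,\dots,t_{m/g}I_g),\qquad \bar S=\Delta S\Delta,\qquad \mathcal K=(Y,\bar SY,\dots,\bar S^{m/g-1}Y).$$

Theorem 2.1 of [7] states that $\det\mathcal K$ is a nonzero polynomial in the $t_i$ if the leading principal minors of $S$ of orders $g,2g,\dots,m$ are nonzero. This holds here, and the degree is less than $m^2$. Draw the $t_i$ uniformly from $\{1,\dots,100Nm^2\}$. By the Schwartz–Zippel lemma, $\mathcal K$ is nonsingular with the stated probability. In that case

$$S^{-1}=\Delta\mathcal K\mathcal H^{-1}\mathcal K^T\Delta,\qquad\mathcal H=\mathcal K^T\bar S\mathcal K .$$

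The matrix $\mathcal H$ is block Hankel. Its blocks $Y^T\bar S^jY$ take $O(m)$ products and $O(m^2)$ other operations.

By [7, Proposition A.1 and (A.4)], $\tilde O(mg^{\omega-1})$ operations suffice to write $\mathcal H^{-1}$ as a difference of two products of block triangular Hankel and Toeplitz matrices. Applying a factor amounts to multiplying by a $g\times g$ polynomial matrix of degree at most $m/g$. This costs $\tilde O(mg)$ for one vector and $\tilde O(mg^{\omega-1})$ for $g$ vectors. Applying $\mathcal K^T$ to a vector, or $\mathcal K$ by Horner's rule, takes $O(m/g)$ products and $O(m^2/g)$ other operations. This proves (i) and (ii).

For (iii), orthonormalize the columns of $\mathcal K$ in the inner product $x^T\bar Sy$. Since $\bar S$ is self-adjoint for this inner product, the Lanczos three-term recurrence does so at the stated cost. The resulting vectors $q_i$ satisfy $\bar S^{-1}=\sum_iq_iq_i^T$. Take $f_i=\Delta q_i$. ■

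**Theorem 5.2 (Complexity).** Let (1.2) satisfy the assumptions of Section 1 and be given in the form (4.1). Let $d=\max(n_1,r)$ and $\gamma=(\omega-2)/(\omega-1)$. For each $\delta>0$ there are a constant $\kappa$ and a randomized algorithm that solves (1.2) with tolerance $\varepsilon$. Its output is always correct, and its expected number of real arithmetic operations is as follows.

(a) For arbitrary $W_k$ and $B_k$,
$$\tilde O\big((Nn_1^{\omega-1}d^{1+\delta}+\bar n^\kappa)L\big).$$

(b) For fixed recourse and arbitrary $B_k$,
$$\tilde O\big((Nn_1^{1+\gamma}d^{1+\delta}+\bar n^\kappa)L\big).$$

(c) If each $(B_k,W_k)$ is given as a common matrix $(B,W)$ plus a matrix with $O(d)$ nonzero entries,
$$\tilde O\big((Nn_1d^{1+\delta}+\bar n^\kappa)L\big).$$

Part (b) with $Z=I$ is the bound (1.3), for the model of Birge and Qi.

*Proof.* By Lemmas 2.1 and 2.2 it suffices to bound the expected cost of a phase.

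Every solve obtained from Lemma 5.1 is checked by one more product with $S_k$. An attempt at a phase is abandoned and repeated if:

- a check fails or a division by zero occurs;
- the work exceeds the bound derived below; or
- the final point is not acceptable.

A completed attempt is correct. Lemma 5.1 is invoked at most twice per scenario, so an attempt succeeds with probability at least $3/5-1/50>1/2$. It remains to bound one attempt under the conclusions of Theorem 4.2 and Lemma 5.1.

Once $H$ is known, the matrices $C$, $C\hat Z^T$ and $F$ cost $O(\bar n^\omega)$. To obtain $(\tilde x,\tilde s)$, solve $A_0x_0=b_0$ and put

$$x_k=D_k^2W_k^TS_k^{-1}(b_k-B_kZx_0).$$

Then $Ax=b$, and $\frac\tau2(e,e)+(1-\frac\tau2)(x,c)\in\mathcal F_{\tau/2}$. This takes one solve per scenario.

We shall absorb terms of the form $n^{1/2}\bar n^{O(1)}$ by the inequality $n^{1/2}\bar n^{j}\le n+\bar n^{2j}$. In particular, item (iii) of Theorem 4.2 is $\tilde O(Nn_1d+\bar n^{O(1)})$.

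**Parts (a) and (b).** Take $K=1$ and compute all $P_k$ and $V_k$ explicitly. In (a), block multiplication and inversion do this in $O(Nn_1^{\omega-1}d)$ operations.

In (b), apply Lemma 5.1(ii) with $g=\lceil m_1^{1/(\omega-1)}\rceil$ to the at most $2d$ columns of $(\hat W_k,B_k)$, and multiply the results by $\hat W_k^T$. Each scenario needs $O(dn_1^\gamma)$ products of $W$ or $W^T$ with a vector, and $\tilde O(dn_1^{1+\gamma})$ other operations. Run the scenarios side by side, so that corresponding products form one matrix product with $N$ columns. By (5.1) with $t=n_1$, the total is
$$\tilde O(Nn_1^{1+\gamma+\delta}d+\bar n^{O(1)}).$$

In both parts, $H=V^TV$ and $VF$ cost $O(Nn_1d^{1+\delta}+\bar n^{O(1)})$ by (5.1). Now $\Pi$, $U$ and $U\Gamma$ are explicit. All records follow by summing from the leaves upward, in $\tilde O(nd+\bar n^2)$ operations. A product with $P$ costs $O(nd+\bar n^2)$. These computations replace the probes of Theorem 4.2, and (a) and (b) follow.

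**Part (c).** Take $K=\sqrt{n_1}$. The matrices $P_k$ and $V_k$ are not formed. Use Lemma 5.1(iii) to write $S_k^{-1}=\sum_if_{ki}f_{ki}^T$. Then

$$H=\sum_{k,i}(B_k^Tf_{ki})(B_k^Tf_{ki})^T$$

is a single matrix product with dimensions $r$, $Nm_1$, $r$. For the probes, use Lemma 5.1(i) with $g=\lceil\sqrt{m_1}\rceil$.

Call a product of a vector with $W$, $B$, their transposes or $F$ a *shared product*. A product with $W_k$, $B_k$, their transposes or $S_k$ takes $O(1)$ shared products and $O(d)$ other operations. A probe therefore takes $O(\sqrt{n_1})$ shared products and $\tilde O(d\sqrt{n_1})$ other operations.

By Theorem 4.2 there are $\tilde O(KN+n/K)=\tilde O(n/\sqrt{n_1})$ probes, in $\tilde O(\sqrt n)$ batches. Run the probes of each batch side by side, and do the same for the preparations of the $N$ scenarios. A *round* is a group of shared products with the same matrix that are performed together. The work is:

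| work | shared products | rounds | other operations |
|---|---|---|---|
| prepare the solves; find all $B_k^Tf_{ki}$ | $O(n)$ | $O(n_1)$ | $\tilde O(nd)$ |
| form $H$ | none | none | $O(nd^{1+\delta}+d^{\kappa_0})$ |
| form $C$, $C\hat Z^T$, $F$ | none | none | $O(\bar n^\omega)$ |
| all probes | $\tilde O(n)$ | $\tilde O(\sqrt{nn_1})$ | $\tilde O(nd)$ |
| Theorem 4.2(iii) | none | none | $\tilde O(nd+\bar n^{O(1)})$ |

By (5.1) with $t=d$, the shared products cost $\tilde O(nd^{1+\delta}+\sqrt{nn_1}\,d^{\kappa_0})$. Since $n=n_0+Nn_1$, the sum of all terms is $\tilde O(Nn_1d^{1+\delta}+\bar n^{O(1)})$. ■

## 6. Special Cases

**(1) Few random matrix entries.** Suppose that the matrices $(T_k,W_k)$ agree outside one set of $O(n_1)$ positions, and that the input lists the common entries once. This includes every model in which only costs and right-hand sides are random.

Let $E$ consist of the rows of $I_{n_0}$ that correspond to columns of $T_k$ containing a random position. Then $T_k=T_1+\Delta_kE$, where $\Delta_k$ has $O(n_1)$ nonzero entries. Take

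$$Z=\begin{pmatrix}T_1\\E\end{pmatrix},\qquad B_k=(I,\ \Delta_k).$$

Now $d=O(n_1)$, and Theorem 5.2(c) gives $\tilde O((Nn_1^{2+\delta}+\bar n^\kappa)L)$ for every $n_0$. This is (1.4).

**(2) A moderate number of scenarios.** In case (1), let $n_0\le n_1$ and $N=n_1^k$ for a fixed $k\ge2$. Then the expected number of operations is at most

$$n_1^{\,1+\omega(1,1,k)+o(1)}\,L .\tag{6.1}$$

To prove this, recount the matrix products in the proof of part (c). The preparations, the matrix $H$ and the batches of Theorem 4.2(i) need $\tilde O(n_1)$ products with dimensions $n_1,n_1,N$ in some order. These are within (6.1).

Consider a level with $2^l=n_1^{(k+1-t)/2}$, where $0\le t\le k$. By Theorem 4.2(ii), its probes can be cut into $\tilde O(2^l)$ batches of size at most $\lceil n_1^t\rceil$. Each batch takes $O(\sqrt{n_1})$ rounds, so the exponent of the cost is

$$1+\frac{k-t}2+\omega(1,1,t).$$

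This expression is convex in $t$. Its values at the endpoints are $3+k/2$ and $1+\omega(1,1,k)$. The second is at least the first, because $\omega(1,1,k)\ge k+1$ and $k\ge2$. Higher levels have $\tilde O(\sqrt n)$ probes, and performing these singly costs no more than the case $t=0$. All other work is $\tilde O(n_1^{k+2})$. This proves (6.1).

Le Gall and Urrutia [13] showed that $\omega(1,1,3)<4.2$. Hence $N=n_1^3$ scenarios already give $O(Nn_1^{2.2}L)$ operations, which is below $Nn_1^{9/4}L$.

**(3) Few scenarios.** In the proof of Theorem 5.2(a), take $Z=I$ and compute $V^TV$ and $VF$ by square blocks. Use the term $nn_0$ in Theorem 4.2(iii). Every item then costs $\tilde O(n\bar n^{\omega-1})$, so the algorithm needs an expected $\tilde O(n\bar n^{\omega-1}L)$ operations for every $N$, with no term $\bar n^\kappa$. For $N\sim n_0\sim n_1$, the regime that Birge and Qi use for comparison, this is $\tilde O(n^{1.686}L)$ arithmetic operations against their $O(n^{2.5}L)$.
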